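# Lagrangian Approximations for Stochastic Reachability: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Gleason, Vinod, and Oishi that places the stochastic $\alpha$-level reach set of a target tube between the disturbance minimal and maximal reach sets. As in their work, the system evolves in discrete time over a finite horizon, and the disturbance is additive, i.i.d., and has a density. We require only a Borel target tube and Borel dynamics that are continuous in the input. The proof uses no min-max problem, no semicontinuity theory, and no measurable selection theorem.

We prove the underapproximation at every time and level. We prove the overapproximation at the final time and, for $0<\alpha<1$, at every positive time. At every other time and level the overapproximation is false as originally stated, as we show by example. It is restored if the probability condition on the disturbance set is made strict.

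## 1 Introduction

Stochastic reachability asks from which states a controller can keep a randomly perturbed system inside a prescribed sequence of sets, called a target tube, with probability at least $\alpha$. These states form the *stochastic $\alpha$-level reach set*. Dynamic programming characterizes this set [1, 2], but its implementation on a grid is practical only in low dimensions.

Lagrangian methods avoid the grid by confining the disturbance to a set and solving a non-stochastic reachability problem through set operations [3]. Gleason, Vinod, and Oishi used this idea to underapproximate stochastic reach-avoid sets [4], and a construction of the same kind has since been applied to precision landing [5]. In [6] they treated target tubes and added an overapproximation. Their main result [6, Thm. 4] concerns a horizon $N$ and disturbance sets $\mathcal E$ and $\mathcal O$ of probabilities $\alpha^{1/N}$ and $(1-\alpha)^{1/N}$. It asserts that the stochastic reach set contains the states that can withstand *every* disturbance in $\mathcal E$, and is contained in the states that succeed for *some* disturbance in $\mathcal O$.

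The difficulty lies in the underapproximation. A feedback law that withstands every disturbance in $\mathcal E$ need not be measurable, so it need not have a success probability. The proofs in [4, 6] recast the problem as a min-max optimal control problem, propagate lower semicontinuity through its dynamic program, and apply a measurable selection theorem [7, Prop. 7.33]. One could instead start from the Bellman equation of the stochastic problem, but its standard justification also rests on measurable selection [8, Sec. 3.1].

In this paper, we observe that no measurable robust controller is needed. Because the disturbance has a density, the probability of success depends continuously on the current input. It therefore suffices to go down a fixed dense list of inputs and apply the first one that is good enough. The underapproximation becomes a single induction, resting on Fubini's theorem and the continuity of translation in $L^1$. The closedness and compactness hypotheses of [6] are not used.

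The ingredients are classical. Taking the first suitable term of a dense sequence is the opening step in the usual proof of the Kuratowski–Ryll-Nardzewski theorem [9]. Continuity of the transition law in the input is used in [8], and Saldi, Linder, and Yüksel use it to approximate policies by quantized ones [10]. Our contribution is to use these ideas to remove the measurability argument of [4, 6]. For the overapproximation we keep the idea of [6], dispense with its conditioning, and determine exactly at which times and levels it gives the stated inclusion.

Section 2 fixes the setting. Section 3 proves the two approximations. Section 4 gives an additional condition under which the original overapproximation holds at the initial time. Section 5 contains the counterexamples, and Section 6 concludes. All references to [6], including the correction, are to its arXiv version of October 2018.

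## 2 Preliminaries

We write $\mathbb N_{[a,b]}=\{a,\dots,b\}$, denote the indicator function of a set $\mathcal S$ by $\mathbf 1_{\mathcal S}$ and its $k$-fold Cartesian power by $\mathcal S^k$, and set $0^0=1$.

### 2.1 Continuity of translation

For $\psi\in L^1(\mathbb R^n)$, the map $z\mapsto\psi(\cdot-z)$ is continuous from $\mathbb R^n$ to $L^1(\mathbb R^n)$ [11, Prop. 8.5]. (This is clear for continuous, compactly supported $\psi$, and such functions are dense in $L^1$.) We use it in the following form.

**(P)** *If the random vector $w$ has a density $\psi$ and $h:\mathbb R^n\to[0,1]$ is Borel, then $g(z)=\mathbb E[h(z+w)]$ is continuous.*

Indeed, $g(z)=\int h(y)\psi(y-z)\,dy$, so $|g(z)-g(z')|\le\|\psi(\cdot-z)-\psi(\cdot-z')\|_{L^1}$.

### 2.2 System description

Fix a horizon $N\ge1$ and consider the system
$$x_{k+1}=f_k(x_k,u_k)+w_k,\tag{1}$$
with state $x_k\in\mathbb R^n$ and input $u_k$ in a nonempty set $\mathcal U\subseteq\mathbb R^m$. As in [6, Sec. 2.4], the disturbances $w_k$ are independent copies of a random vector $w$ whose law $\mathbb P_w$ has a density $\psi$.

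A *target tube* is a sequence of sets $\mathcal T_0,\dots,\mathcal T_N\subseteq\mathbb R^n$. A trajectory started at time $k$ *stays in the tube* if $x_t\in\mathcal T_t$ for all $t\in\mathbb N_{[k,N]}$. Only the values of $f_k$ on $\mathcal T_k\times\mathcal U$ affect this property, so we set $f_k=0$ elsewhere. In particular, nothing is lost by taking the state space to be $\mathbb R^n$.

**Assumption 1.** Each $\mathcal T_k$ is Borel. Each $f_k$ is Borel, and $f_k(x,\cdot)$ is continuous on $\mathcal U$ for every $x$.

This assumption is in force throughout. It is implied by the following one, which is made in [6].

**Assumption 2.** Each $\mathcal T_k$ is closed, $\mathcal U$ is compact, and each $f_k$ is continuous on $\mathcal T_k\times\mathcal U$.

### 2.3 Stochastic reachability of a target tube

Let $\mathcal M$ be the set of Markov policies $\pi=[\mu_0,\dots,\mu_{N-1}]$, where each $\mu_k:\mathbb R^n\to\mathcal U$ is universally measurable. Let $V_k^\pi(x)$ be the probability that the trajectory with $x_k=x$ and $u_t=\mu_t(x_t)$ stays in the tube. For $\alpha\in[0,1]$, the *stochastic $\alpha$-level reach set* is [6, Eq. (6)]
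$$\mathcal L_k(\alpha)=\{x\in\mathcal T_k:V_k^*(x)\ge\alpha\},\qquad V_k^*(x)=\sup_{\pi\in\mathcal M}V_k^\pi(x).\tag{2}$$

The function $V_k^\pi$ depends only on $\mu_k,\dots,\mu_{N-1}$. When these laws are Borel, independence and Fubini's theorem show that $V_k^\pi$ is Borel and that
$$V_N^\pi=\mathbf 1_{\mathcal T_N},\qquad V_k^\pi(x)=\mathbf 1_{\mathcal T_k}(x)\,\mathbb E\big[V_{k+1}^\pi\big(f_k(x,\mu_k(x))+w\big)\big].\tag{3}$$
Equation (3) concerns one fixed policy. We use no recursion for $V_k^*$ and do not assume that an optimal policy exists.

### 2.4 Disturbance minimal and maximal reachability of a target tube

Fix measurable sets $\mathcal E,\mathcal O\subseteq\mathbb R^n$, and put
$$p=\mathbb P_w(\mathcal E),\qquad q=\mathbb P_w(\mathcal O).$$

The *disturbance minimal reach set* $\mathrm{Reach}^\flat_k$ consists of those $x\in\mathcal T_k$ for which some feedback laws $\nu_k,\dots,\nu_{N-1}:\mathbb R^n\to\mathcal U$ keep the trajectory from $x_k=x$ in the tube for all $w_k,\dots,w_{N-1}\in\mathcal E$. These laws need not be measurable.

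The *disturbance maximal reach set* $\mathrm{Reach}^\sharp_k$ consists of those $x\in\mathcal T_k$ for which some inputs $u_k,\dots,u_{N-1}\in\mathcal U$ and some disturbances $w_k,\dots,w_{N-1}\in\mathcal O$ keep the trajectory from $x_k=x$ in the tube. Along a single trajectory, choosing feedback laws is the same as choosing inputs.

Both sets equal $\mathcal T_N$ when $k=N$. For $k<N$,
$$x\in\mathrm{Reach}^\flat_k\ \Longrightarrow\ f_k(x,u)+\mathcal E\subseteq\mathrm{Reach}^\flat_{k+1}\ \text{ for some }u\in\mathcal U.\tag{4}$$
To see this, take $u=\nu_k(x)$. The remaining laws $\nu_{k+1},\dots,\nu_{N-1}$ then serve for every point of $f_k(x,u)+\mathcal E$.

### 2.5 Problem statement

Theorem 4 of [6] asserts that, under Assumption 2, if $\alpha\in[0,1]$, $p=\alpha^{1/N}$, and $q=(1-\alpha)^{1/N}$, then
$$\mathrm{Reach}^\flat_k\subseteq\mathcal L_k(\alpha)\subseteq\mathrm{Reach}^\sharp_k\qquad\text{for all }k\in\mathbb N_{[0,N]}.\tag{5}$$

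**Problem 1.** Prove each inclusion in (5) by elementary means for every pair $(k,\alpha)$ at which it is valid, and give a counterexample for every other pair.

## 3 Lagrangian approximations of the stochastic reach set

### 3.1 Underapproximation

**Theorem 1.** *Under Assumption 1, $V_k^*(x)\ge p^{N-k}$ for all $k\in\mathbb N_{[0,N]}$ and $x\in\mathrm{Reach}^\flat_k$.*

*Proof.* The case $p=0$ is trivial. Otherwise, fix $c\in(0,p)$ and a sequence $a_1,a_2,\dots$ in $\mathcal U$ that is dense in $\mathcal U$. We construct Borel laws $\mu_{N-1},\dots,\mu_0$, in that order, so that
$$V_k^\pi\ge c^{N-k}\quad\text{on }\mathrm{Reach}^\flat_k.\tag{6}$$

For $k=N$, (6) holds because $V_N^\pi=\mathbf 1_{\mathcal T_N}$. Suppose it holds at time $k+1$, and let $g(z)=\mathbb E[V_{k+1}^\pi(z+w)]$. Define $\mu_k(x)$ to be the first $a_j$ that satisfies
$$g(f_k(x,a_j))>c^{N-k},\tag{7}$$
or $a_1$ if there is none. For each $j$, (7) defines a Borel set of states $x$, so $\mu_k$ is Borel.

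Let $x\in\mathrm{Reach}^\flat_k$ and take $u$ as in (4). By the induction hypothesis, $V_{k+1}^\pi(f_k(x,u)+w)\ge c^{N-k-1}$ whenever $w\in\mathcal E$. Hence
$$g(f_k(x,u))\ge p\,c^{N-k-1}>c^{N-k}.$$
By (P), the function $g(f_k(x,\cdot))$ is continuous, so some $a_j$ satisfies (7). By (3), $V_k^\pi(x)=g(f_k(x,\mu_k(x)))>c^{N-k}$, which completes the induction.

Thus $V_k^*\ge c^{N-k}$ on $\mathrm{Reach}^\flat_k$. Let $c\uparrow p$. ∎

The input $u$ in this proof serves only to show that the search in (7) ends. It does not enter the definition of the policy, so its dependence on $x$ is immaterial. Measurability of $\mathrm{Reach}^\flat_k$ is not needed either.

### 3.2 Overapproximation

**Theorem 2.** *Under Assumption 1, $V_k^*(x)\le1-q^{N-k}$ for all $k\in\mathbb N_{[0,N]}$ and $x\notin\mathrm{Reach}^\sharp_k$.*

*Proof.* By the definition of $\mathrm{Reach}^\sharp_k$, under any policy the trajectory from $x_k=x$ fails to stay in the tube whenever $w_k,\dots,w_{N-1}$ all lie in $\mathcal O$. This event has probability $q^{N-k}$. ∎

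The two bounds combine to give the main result.

**Theorem 3.** *Under Assumption 1, let $\alpha\in[0,1]$, $p\ge\alpha^{1/N}$, $q\ge(1-\alpha)^{1/N}$, and $k\in\mathbb N_{[0,N]}$. Then*
$$\mathrm{Reach}^\flat_k\subseteq\mathcal L_k(\alpha)\qquad\text{and}\qquad\{x:V_k^*(x)>\alpha\}\subseteq\mathrm{Reach}^\sharp_k.$$
*Moreover, $\mathcal L_k(\alpha)\subseteq\mathrm{Reach}^\sharp_k$ in each of the following cases:*

- *(a) $k=N$;*
- *(b) $k\ge1$ and $0<\alpha<1$;*
- *(c) $q>(1-\alpha)^{1/N}$.*

*Proof.* On $\mathrm{Reach}^\flat_k$, Theorem 1 gives $V_k^*\ge p^{N-k}\ge p^N\ge\alpha$. Outside $\mathrm{Reach}^\sharp_k$, Theorem 2 gives $V_k^*\le1-q^{N-k}\le1-q^N\le\alpha$. This proves the first two inclusions.

In case (a), both sets equal $\mathcal T_N$. In case (b), $q^{N-k}\ge(1-\alpha)^{(N-k)/N}>1-\alpha$. In case (c), $q^{N-k}\ge q^N>1-\alpha$. In both of these cases, Theorem 2 gives $V_k^*<\alpha$ outside $\mathrm{Reach}^\sharp_k$. ∎

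Theorem 3 proves all of (5) except its second inclusion when
$$k=0,\qquad\text{or}\qquad k<N\text{ and }\alpha\in\{0,1\}.\tag{8}$$
Section 5.1 shows that this inclusion is false in general for every pair in (8), which settles Problem 1. The gap in [6] is in the last step of the proof of its Theorem 3. That step has a failure probability of at least $1-\alpha$, whereas exclusion from $\mathcal L_k(\alpha)$ requires a strict inequality.

**Remark 1.** In [6] the two reach sets are computed backward from $\mathcal T_N$ by recursions that can be written as
$$\begin{aligned}\mathrm{Reach}^\flat_k&=\{x\in\mathcal T_k:\exists u\in\mathcal U,\ f_k(x,u)+\mathcal E\subseteq\mathrm{Reach}^\flat_{k+1}\},\\ \mathrm{Reach}^\sharp_k&=\{x\in\mathcal T_k:\exists u\in\mathcal U,\ (f_k(x,u)+\mathcal O)\cap\mathrm{Reach}^\sharp_{k+1}\ne\emptyset\}.\end{aligned}$$
Our proofs apply unchanged if these are taken as the definitions. The first recursion gives (4) directly. By backward induction, the second gives $x_t\in\mathrm{Reach}^\sharp_t$ along any trajectory that stays in the tube with disturbances in $\mathcal O$.

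**Remark 2.** We bypass, and do not reprove, the auxiliary result [6, Thm. 1] that some measurable policy withstands every disturbance in $\mathcal E$. Since (2) is defined by a supremum, policies that approach the bound $p^{N-k}$ suffice. Our construction of these policies relies on the density of $w$.

## 4 Overapproximation at the initial time

The examples of [6] use Gaussian disturbances, with closed ellipsoids or boxes as disturbance sets. The following supplement to Theorem 3 shows that no strict inequality is needed in that situation.

**Proposition 1.** *Under Assumption 2, let $0<\alpha<1$ and $q\ge(1-\alpha)^{1/N}$. If $\mathcal O$ is closed and the support $\mathcal S$ of $\mathbb P_w$ is connected, then $\mathcal L_0(\alpha)\subseteq\mathrm{Reach}^\sharp_0$.*

*Proof.* We let the controller see the disturbances in advance, as in the perfect-information relaxation of stochastic control [12]. Given $x\in\mathcal L_0(\alpha)$, let $\mathcal B$ be the set of sequences $(w_0,\dots,w_{N-1})$ for which some input sequence in $\mathcal U^N$ keeps the trajectory from $x_0=x$ in the tube.

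The set $\mathcal B$ is closed. Indeed, given a convergent sequence in $\mathcal B$, compactness of $\mathcal U^N$ lets us pass to a subsequence along which the associated inputs converge. By induction on $t$, using continuity of $f_t$ and closedness of $\mathcal T_t$, the states converge to those of the limiting trajectory, and that trajectory stays in the tube.

The success event of every policy lies in $\mathcal B$, so $\mathcal B$ has probability at least $\alpha>0$. The closed set $\mathcal O^N$ has probability at least $1-\alpha>0$. Both sets therefore meet $\mathcal S^N$, the support of the disturbance sequence.

If the two sets were disjoint, their union would be a closed set of probability one, and so would contain $\mathcal S^N$. This would contradict the connectedness of $\mathcal S^N$. Hence $\mathcal B\cap\mathcal O^N\neq\emptyset$, which means that $x\in\mathrm{Reach}^\sharp_0$. ∎

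## 5 Examples

Both examples use the scalar system $x_{k+1}=x_k+w_k$, with $\mathcal U=\{0\}$, $\mathcal T_k=\mathbb R$ for $k<N$, and a closed set $\mathcal T_N$. They therefore satisfy Assumption 2.

### 5.1 A disturbance with disconnected support

Fix any $N\ge1$ and $\alpha\in[0,1]$. Put $q=(1-\alpha)^{1/N}$ and
$$\psi=q\,\mathbf 1_{[0,1]}+(1-q)\,\mathbf 1_{[N+1,N+2]},\qquad\mathcal O=[0,1],\qquad\mathcal T_N=[N+1,\infty).$$
Then $\mathbb P_w(\mathcal O)=q$. By the intermediate value theorem, some interval $\mathcal E=[0,r]$ has probability $\alpha^{1/N}$. Thus all hypotheses of [6, Thm. 4] hold.

Start from $x_k=0$ with $k<N$, so that $x_N=w_k+\dots+w_{N-1}$. If every disturbance lies in $\mathcal O$, then $x_N\le N$, so $0\notin\mathrm{Reach}^\sharp_k$. If some disturbance lies outside $\mathcal O$, then almost surely $x_N\ge N+1$. Hence
$$V_k^*(0)=1-q^{N-k}=1-(1-\alpha)^{(N-k)/N},$$
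and the bound of Theorem 2 is attained.

For every pair $(k,\alpha)$ in (8), this value equals $\alpha$. Therefore $0\in\mathcal L_k(\alpha)\setminus\mathrm{Reach}^\sharp_k$, and the second inclusion in (5) fails. Since $\mathcal O$ is compact, the example also shows that connectedness cannot be dropped from Proposition 1.

### 5.2 An open disturbance set

Let $N=1$ and let $w$ be standard Gaussian. Take $\mathcal O=(-1,1)$, $\mathcal T_1=\mathbb R\setminus\mathcal O$, and $\alpha=1-\mathbb P_w(\mathcal O)$. Then $V_0^*(0)=\alpha$, while $0\notin\mathrm{Reach}^\sharp_0$. Closedness of $\mathcal O$ therefore cannot be dropped from Proposition 1 either.

## 6 Conclusion

For additive i.i.d. disturbances with a density, the Lagrangian underapproximation follows from one induction over a dense list of inputs. It needs only a Borel tube and Borel dynamics that are continuous in the input. The overapproximation follows from the disjointness of two events. It holds as stated in [6] outside the cases (8), and can fail in each of them. Choosing $\mathbb P_w(\mathcal O)>(1-\alpha)^{1/N}$ removes these exceptions whenever $\alpha>0$. Under Assumption 2 and for $0<\alpha<1$, equality already suffices when $\mathcal O$ is closed and the disturbance has connected support.
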